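\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amsfonts,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ang}[1]{\langle #1\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}
\newcommand{\id}{\mathbf 1}
\newcommand{\bmo}{\mathrm{bmo}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent{\it Proof: }}
\newcommand{\eof}{\hfill{\it Q.E.D.}\vspace*{0.3cm}}

\title{Time-Inconsistent Stochastic Linear--Quadratic Control with Random Coefficients: Uniqueness and Non-Uniqueness of Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

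\begin{document}
\maketitle

\begin{abstract}
Hu, Jin and Zhou proved that their time-inconsistent stochastic linear--quadratic (LQ) problem has a unique open-loop equilibrium when the state is scalar, the coefficients are deterministic and a Riccati system is solvable. We extend this theorem to bounded random coefficients. We assume that the martingale part of one linear backward equation is sliceable in BMO, which is automatic if the coefficient of the state in the drift is deterministic. For a scalar state, a bounded non-degenerate solution of the stochastic Riccati system then yields exactly one equilibrium. The same holds in every dimension under BMO and positivity conditions on that solution. We solve the scalar system on any horizon when the diffusion is free of the state and non-degenerate in the control, the terminal weight is positive, and the state-dependent weight is nonnegative. Under sliceability, this gives a unique mean--variance equilibrium with wealth-dependent risk aversion, an incomplete market and a random interest rate. Finally, we show that sliceability cannot be omitted: in an explicit complete market with bounded coefficients, the Riccati system is solvable, yet every square-integrable strategy on an initial period extends to an equilibrium.
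\end{abstract}

{\bf AMS subject.} 91B51, 93E20, 60H10

\section{Introduction}

When preferences change with the date of evaluation, a plan that is optimal today may be abandoned tomorrow. Strotz \cite{Strotz} proposed to look instead for an equilibrium among the successive selves of the decision maker. A standard continuous-time example is mean--variance portfolio selection with wealth-dependent risk aversion, studied by Bj\"ork, Murgoci and Zhou \cite{BMZ}.

Hu, Jin and Zhou \cite{HJZ1} introduced an LQ model containing this example and defined equilibria among open-loop controls. In \cite{HJZ2} they characterized the equilibria and proved two uniqueness theorems. Theorem 4.1 there concerns a scalar state and deterministic coefficients, and assumes that a Riccati system is solvable. Theorem 5.1 there concerns the mean--variance problem in a complete market with a random risk premium and a deterministic interest rate.

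Yong \cite{Yong} and Wang \cite{Wang1} treat multidimensional mean-field models with deterministic coefficient matrices, and \cite{Wang1} extends the first uniqueness theorem in that setting. Hu, Huang and Li \cite{HHL} add cone constraints to the mean--variance problem, keeping the interest rate deterministic. Wei and Wang \cite{WW} construct an equilibrium for a random interest rate and constant risk aversion. Closest to the present paper is Wang \cite{Wang2}, who proves uniqueness in a complete one-stock market when either the risk aversion is constant or the interest rate is deterministic. To our knowledge, two questions have remained open. Does the first uniqueness theorem survive random coefficients? Does the second survive a random interest rate when risk aversion depends on wealth?

We answer both. The answers involve the volatility $L$ of the conditional mean of the uncontrolled state flow; see (\ref{psi}). We assume that $L$ is {\it sliceable}, that is, of arbitrarily small BMO norm on each piece of a suitable finite partition. In the model of \cite{HJZ2} one has $L=0$, so there the assumption is void. In the notation of Section \ref{s2}, the results are as follows.

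First, if $L$ is sliceable and the stochastic Riccati system has a bounded non-degenerate solution, then the scalar problem has exactly one equilibrium. With BMO and positivity conditions on the solution, this holds in any dimension (Theorem \ref{main}).

Second, if $L$ is sliceable, $n=1$, $C=0$, $G>0$, $\mu_1\ge0$ and $D'D$ is uniformly positive, then such a solution exists on every horizon (Theorem \ref{global}). This covers the mean--variance problem in incomplete markets, with any bounded interest rate for which $L$ is sliceable.

Third, for every $\mu_1>0$ there is a complete market with a bounded random interest rate in which the equilibria form an infinite-dimensional family (Theorem \ref{counter}). So boundedness of the interest rate alone does not give uniqueness.

We impose the equilibrium inequality at almost every time, which only strengthens uniqueness. The equilibria we find satisfy it at every time when $L$ is bounded, and also in the counterexample.

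As in \cite{HJZ2}, uniqueness is reduced to a backward system by subtracting the Riccati ansatz. With random coefficients, that system has unbounded coefficients which need not be small on short intervals. The new observation is that its leading part is dual to the closed-loop equation of the {\it transposed} Riccati solution. A single energy estimate therefore gives both existence and uniqueness. Slicing, and the duality between linear forward and backward equations with BMO coefficients, come from Delbaen and Tang \cite{DT}; see also Jackson \cite{Jackson}. Building a Riccati solution from a forward--backward flow follows Tang \cite{Tang} and Sun, Xiong and Yong \cite{SXY}.

Section \ref{s2} states the problem and Section \ref{s3} characterizes equilibria. Sections \ref{s4}, \ref{s5} and \ref{s6} contain the three results above, and Section \ref{s7} concludes. Two appendices collect computations.

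\section{Problem Formulation}\label{s2}

Let $W$ be a $d$-dimensional Brownian motion with augmented filtration $(\cF_t)$, and write $\E_t=\E[\,\cdot\,|\cF_t]$. Processes are progressively measurable, a prime denotes transposition, and sums run over $j=1,\dots,d$. The state $X\in\R^n$ and the control $u\in\R^l$ satisfy
\begin{equation}\label{state}
dX=(AX+B'u+b)\,ds+\sum(C^jX+D^ju+\sigma^j)\,dW^j,\qquad X_0=x_0 .
\end{equation}
The cost at time $t$ is
\begin{equation}\label{cost}
\begin{split}
J(t,X_t;u)={}&\frac12\E_t\Big[\int_t^T(\ang{QX,X}+\ang{Ru,u})\,ds+\ang{GX_T,X_T}\Big]\\
&-\frac12\ang{h\E_tX_T,\E_tX_T}-\ang{\mu_1X_t+\mu_2,\E_tX_T}.
\end{split}
\end{equation}
The processes $A,B,C^j,D^j,Q,R$ are bounded, and $u,b,\sigma^j$ are square integrable on $[0,T]\times\Omega$. The weights $G,h,\mu_1,\mu_2$ are constants, $Q,R,G,h$ are symmetric, and $Q,R,G\succeq0$. This is the model of \cite{HJZ2}, except that $A$ may be random. When $n=1$, $C$ denotes the vector with entries $C^j$ and $D$ the $d\times l$ matrix with rows $D^j$.

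\begin{definition}
A control $u$ with state $X$ is an equilibrium if, for a.e.\ $t\in[0,T)$ and every $v\in L^2(\cF_t;\R^l)$,
\begin{equation}\label{def}
\liminf_{\eps\downarrow0}\eps^{-1}\big[J(t,X_t;u+v\id_{[t,t+\eps)})-J(t,X_t;u)\big]\ge0 .
\end{equation}
\end{definition}
Limits in $\eps$ are taken almost surely along an arbitrary sequence.

An {\it interval} $I=[\tau,\tau']\subset[0,T]$ has stopping times as endpoints. With $\|\cdot\|_2$ the norm of $L^2(\Omega)$, we use the following norms on $I$:
\begin{gather*}
\|X\|_\cS=\big\|\sup\nolimits_I|X|\big\|_2,\qquad
\|Z\|_\cH^2=\E\int_I|Z|^2ds,\qquad
\|\varphi\|_\cA=\Big\|\int_I|\varphi|\,ds\Big\|_2,\\
\|\phi\|_*^2=\sup_\rho\Big\|\E_\rho\int_\rho^{\tau'}|\phi|^2ds\Big\|_\infty ,
\end{gather*}
where $\rho$ runs over the stopping times in $I$. The corresponding spaces are $\cS$ (of continuous processes), $\cH$, $\cA$ and $\bmo$. By \cite[Lemmas 1.4 and 1.6]{DT},
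\begin{equation}\label{fef}
\|\phi X\|_\cH\le\sqrt2\,\|\phi\|_*\|X\|_\cS,\qquad
\|\phi Z\|_\cA\le2\sqrt2\,\|\phi\|_*\|Z\|_\cH .
\end{equation}
Conditional versions follow on multiplying by indicators. We also use two facts from \cite{Kaz}. If $\|\phi\|_*^2\le1/2$, then $\E_\rho\exp\int_\rho^{\tau'}|\phi|^2ds\le2$ (John--Nirenberg). If $\nu\in\bmo$, then the stochastic exponential $\mathcal E(\nu\cdot W)_T$ is the density of an equivalent probability $\mathbb P^\nu$, and the space $\bmo$ is the same under $\mathbb P^\nu$.

Following \cite{DT}, we call $\phi$ {\it sliceable} if for each $\eps>0$ there are stopping times $0=\tau_0\le\dots\le\tau_m=T$ such that $\|\phi\|_*\le\eps$ on each {\it slice} $[\tau_{i-1},\tau_i]$. Bounded processes are sliceable, and so are sums of sliceable processes (merge the partitions). Applying the John--Nirenberg inequality on each slice shows that a sliceable $\phi$ satisfies
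\begin{equation}\label{exp}
\sup_\rho\Big\|\E_\rho\exp\Big(c\int_\rho^T|\phi|^2ds\Big)\Big\|_\infty<\infty\quad\mbox{for every }c>0 .
\end{equation}

\section{Necessary and Sufficient Condition for Equilibrium}\label{s3}

Let $(\Psi,L)$ solve the matrix backward stochastic differential equation (BSDE)
\begin{equation}\label{psi}
d\Psi=-\Big(A'\Psi+\sum(C^j)'L^j\Big)ds+\sum L^jdW^j,\qquad\Psi_T=I_n .
\end{equation}
The conditional estimates for Lipschitz BSDEs show that $\Psi$ is bounded and $L\in\bmo$. If $A$ is deterministic, then $L=0$. Put
$$\Gamma=B\Psi+\sum(D^j)'L^j,\qquad\chi=1+|L|,$$
so that $|\Gamma|\le c\chi$. Given a control $u$, let $(p,k)\in\cS\times\cH$ solve
\begin{equation}\label{adj}
dp=-\Big(A'p+\sum(C^j)'k^j+QX\Big)ds+\sum k^jdW^j,\qquad p_T=GX_T,
\end{equation}
and define
\begin{equation}\label{Lam}
\begin{gathered}
Y_s=h\E_sX_T,\qquad\zeta=Y+\mu_1X+\mu_2,\\
\Lambda=Bp+\sum(D^j)'k^j+Ru-\Gamma\zeta .
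\end{gathered}
\end{equation}
By (\ref{fef}), $\Lambda\in\cH$. For deterministic $A$ the next result is \cite[Theorem 3.5]{HJZ2}; see \cite{Wang2} for the mean--variance case with random $A$.

\begin{theorem}\label{char}
A control is an equilibrium if and only if $\Lambda=0$ a.e., a.s. In that case (\ref{def}) holds at every $t$ such that $L$ is bounded on a deterministic right neighbourhood of $t$.
\end{theorem}

\pf Let $x$ be the change in the state caused by $v\id_{[t,t+\eps)}$. It\^o's formula for $\Psi'x$ gives $\E_tx_T=\E_t\int_t^{t+\eps}\Gamma'v\,ds$. Hence
$$|\E_tx_T|^2\le\eps|v|^2\,\E_t\int_t^{t+\eps}|\Gamma|^2ds=o(\eps).$$
Expand (\ref{cost}) and apply It\^o's formula to $\ang{p,x}$. The difference of costs in (\ref{def}) becomes
$$\E_t\int_t^{t+\eps}\ang{\Lambda_s+\Gamma_s(\zeta_s-\zeta_t),v}\,ds+q_\eps-\frac12\ang{h\E_tx_T,\E_tx_T}.$$
Here $q_\eps$ collects the quadratic terms in $Q,R,G$, so $0\le q_\eps\le c\eps|v|^2$.

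The Hardy--Littlewood maximal functions in time of $|\Lambda|$ and $|\Gamma|$ are square integrable on $[0,T]\times\Omega$. They therefore lie in $L^2(\Omega)$ for a.e.\ $t$. Since $\zeta\in\cS$, Lebesgue's differentiation theorem and conditional dominated convergence show that, for a.e.\ $t$, the first term divided by $\eps$ tends to $\ang{\Lambda_t,v}$. The lower limit in (\ref{def}) thus lies between $\ang{\Lambda_t,v}$ and $\ang{\Lambda_t,v}+c|v|^2$. This proves sufficiency, and the choice $v=-\Lambda_t/(2c)$ proves necessity. If $\Lambda=0$ and $L$ is bounded to the right of $t$, dominated convergence applies at that $t$ directly. \eof

\section{Uniqueness When the Coefficients Are Random}\label{s4}

Consider the following Riccati system for $n\times n$ matrices, which need not be symmetric:
\begin{equation}\label{ric}
\left\{\begin{array}{ll}
dM=-f\,ds+\sum U^jdW^j,&M_T=G,\\[2pt]
dN=-g\,ds+\sum V^jdW^j,&N_T=h,
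\end{array}\right.
\end{equation}
where
\begin{align*}
f&=A'M+M(A+B'\alpha)+Q+\sum\big[(C^j)'U^j+((C^j)'M+U^j)(C^j+D^j\alpha)\big],\\
g&=N(A+B'\alpha)+\sum V^j(C^j+D^j\alpha),\\
\alpha&=-K^{-1}\Big[BM+\sum(D^j)'(MC^j+U^j)-\Gamma(N+\mu_1)\Big],\\
K&=R+\sum(D^j)'MD^j .
\end{align*}
A solution is {\it regular} if $M,N,K^{-1}$ are bounded and $U,V\in\bmo$. For $n=1$ the last requirement follows from the others, by Lemma \ref{scalar}(i).

\begin{theorem}\label{main}
Suppose that $L$ is sliceable and that (\ref{ric}) has a regular solution on $[0,T]$. Assume one of the following, where $\delta>0$ is a constant:
\begin{itemize}
\item[(a)] $n=1$;
\item[(b)] $M+M'\succeq\delta I_n$;
\item[(c)] $M+M'\succeq0$ and $R\succeq\delta I_l$;
\item[(d)] $U$ is sliceable.
\end{itemize}
Then for all $x_0,b,\sigma,\mu_2$ there is exactly one equilibrium. It has the form $u=\alpha X+\beta$, with $\beta\in\cH$ independent of $x_0$.
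\end{theorem}

For $n=1$ and deterministic coefficients, $(M,\Psi N,\Psi\mu_1)$ is the triple $(M,N,\Gamma^{(1)})$ of \cite{HJZ2}, whose proof also uses the boundedness of $K^{-1}$. Case (a) therefore contains Theorem 4.1 of that paper.

In this section, constants $c$ may depend on the data and on the given solution, but not on the interval considered. In case (d) we replace $\chi$ by $\chi+|U|$, which is still sliceable. Put
$$a=-K^{-1}\sum(D^j)'U^j,\qquad\tilde a=-(K')^{-1}\sum(D^j)'(U^j)'.$$
Then $|a|+|\tilde a|\le c|U|$ and $|\alpha-a|\le c\chi$.

\medskip
\pf For any control $u$, set $\beta=u-\alpha X$ and
$$\bar p=p-MX,\quad\bar Y=Y-NX,\quad\bar k^j=k^j-U^jX-M(C^jX+D^ju+\sigma^j).$$
By (\ref{fef}), $(\bar p,\bar k,\bar Y,\beta)\in\cS\times\cH\times\cS\times\cH$. Appendix A shows that
\begin{equation}\label{back}
\left\{\begin{aligned}
d\bar p={}&-\Big[A'\bar p+\sum(C^j)'\bar k^j+M(B'\beta+b)\\
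&\quad+\sum((C^j)'M+U^j)(D^j\beta+\sigma^j)\Big]ds+\sum\bar k^jdW^j,\quad\bar p_T=0,\\
\bar Y_s={}&\E_s\int_s^T\Big[N(B'\beta+b)+\sum V^j(D^j\beta+\sigma^j)\Big]dt,
\end{aligned}\right.
\end{equation}
and that $\Lambda=0$ is equivalent to
\begin{equation}\label{beta}
\beta=-K^{-1}\Big[B\bar p+\sum(D^j)'(\bar k^j+M\sigma^j)-\Gamma(\bar Y+\mu_2)\Big].
\end{equation}
The state does not appear in (\ref{back})--(\ref{beta}), and Theorem \ref{backthm} below shows that this system has exactly one solution. All equilibria therefore share the same $\beta$. Their states solve the linear equation (\ref{state}) with $u=\alpha X+\beta$, which has a unique continuous solution because $\int_0^T|\alpha|^2ds<\infty$. This proves uniqueness.

Conversely, take this $\beta$ and this solution $X$. Lemma \ref{fwd} below, applied with $\psi^j=(C^j+D^j(\alpha-a))X+D^j\beta+\sigma^j$, gives $X\in\cS$. Hence $u=\alpha X+\beta\in\cH$. For a given $\beta$, (\ref{back}) determines $(\bar p,\bar k,\bar Y)$ uniquely. The processes associated with $u$ thus satisfy (\ref{beta}), and $u$ is an equilibrium. \eof

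We turn to the two results just used. The first is the key estimate. Note that $U$ is not assumed small on any interval in cases (a)--(c).

\begin{lemma}\label{fwd}
Assume the hypotheses of Theorem \ref{main}, and let $\hat a\in\{a,\tilde a\}$. Suppose that on $I=[\tau,\tau']$ a continuous process $\Xi$ satisfies
\begin{gather*}
d\Xi=\varphi\,ds+\sum(D^j\hat a\,\Xi+\psi^j)\,dW^j,\\
|\varphi|\le c_1\chi(1+|U|)|\Xi|+\varphi_0,\qquad|\psi|\le c_1\chi|\Xi|+\psi_0 .
\end{gather*}
Then $\|\Xi\|_\cS\le c\,(\|\Xi_\tau\|_2+\|\varphi_0\|_\cA+\|\psi_0\|_\cH)$, where $c$ depends also on $c_1$.
\end{lemma}

\pf The first equation of (\ref{ric}) can be written as
\begin{equation}\label{lead}
dM=\Big[\Big(\sum U^jD^j\Big)K^{-1}\Big(\sum(D^j)'U^j\Big)+F\Big]ds+\sum U^jdW^j,
\end{equation}
with $|F|\le c\chi(1+|U|)$. Transposition preserves this form and conditions (a)--(d), and it exchanges $a$ with $\tilde a$. We use only (\ref{lead}), so we may take $\hat a=a$.

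Assume first that $x:=\|\Xi\|_\cS<\infty$, and put
$$e=\|\Xi_\tau\|_2+\|\varphi\|_\cA+\|\psi\|_\cH+\|F\Xi\|_\cA+\|\chi\Xi\|_\cH .$$
We claim that $x\le ce$. Let $w=a\Xi$. In case (d), $\|w\|_\cH\le ce$ and the claim follows from Doob's inequality.

In the other cases, let $P=M\Xi$ and $q^j=U^j\Xi+MD^jw$. By (\ref{fef}), $\|w\|_\cH+\|q\|_\cH\le cx$. The term of (\ref{lead}) that is quadratic in $U$ cancels against the covariation of $M$ and $\Xi$, and leaves
$$dP=\varphi_1ds+\sum(q^j+M\psi^j)\,dW^j,\qquad\varphi_1=F\Xi+M\varphi+\sum U^j\psi^j .$$
By (\ref{fef}), $\|\varphi_1\|_\cA\le ce$. Moreover $\sum(D^j)'q^j=-Kw+(K-R)w=-Rw$. The drift of $\ang{P,\Xi}$ is therefore
$$-\ang{Rw,w}+\ang{P,\varphi}+\ang{\varphi_1,\Xi}+\sum\big[\ang{M\psi^j,D^jw}+\ang{q^j+M\psi^j,\psi^j}\big].$$
Its stochastic integral part is a martingale, since $P,\Xi\in\cS$ have integrands in $\cH$. With $\bar e=\sqrt{e(e+x)}\ge e$, we obtain
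\begin{equation}\label{energy}
\E\ang{M_{\tau'}\Xi_{\tau'},\Xi_{\tau'}}+\E\int_I\ang{Rw,w}\,ds\le c\,\bar e^2 .
\end{equation}

In case (b), (\ref{energy}) gives $\|\Xi_{\tau'}\|_2\le c\bar e$. In case (c), it gives $\|w\|_\cH\le c\bar e$. Either way, Doob's inequality for the martingale part of $\Xi$ yields $x\le c\bar e$.

In case (a), $M\ge0$ by Lemma \ref{scalar}(ii). As $P^2\le cM\Xi^2$, (\ref{energy}) and Doob's inequality give $\|P\|_\cS\le c\bar e$. The matrix $K=R+MD'D$ is now uniformly positive definite. Hence so is $R$ on the set $\{M<\delta_1\}$, for a small constant $\delta_1>0$. By (\ref{energy}), the process $\Xi^0=\int_\tau^\cdot\id_{\{M<\delta_1\}}d\Xi$ satisfies $\|\Xi^0\|_\cS\le c\bar e$. A continuous local martingale is constant on the intervals where its bracket is constant. So, pathwise, $\Xi-\Xi^0$ is constant on every time interval on which $M<\delta_1$. Going back from any time to the last time at which $M\ge\delta_1$, or to $\tau$ if there is none, we get
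$$\sup\nolimits_I|\Xi|\le|\Xi_\tau|+\delta_1^{-1}\sup\nolimits_I|P|+2\sup\nolimits_I|\Xi^0| .$$
Again $x\le c\bar e$. In all three cases $x^2\le ce(e+x)$, and the claim follows.

If $\|\chi\|_*\le\eps$ on $I$, then (\ref{fef}) gives
$$e\le\|\Xi_\tau\|_2+\|\varphi_0\|_\cA+\|\psi_0\|_\cH+c\eps x .$$
For a fixed small $\eps$, the last term can be absorbed. The assumption $x<\infty$ is removed by stopping when $|\Xi|\ge m$ and letting $m\to\infty$. A general $I$ is treated by intersecting it successively with the finitely many $\eps$-slices of $\chi$. \eof

\begin{lemma}\label{dual}
Under the same hypotheses, for $\xi\in L^2(\cF_{\tau'};\R^n)$ and $\varphi\in\cA$, the BSDE
$$dy=-\Big[\sum(D^j\tilde a)'z^j+\varphi\Big]ds+\sum z^jdW^j,\qquad y_{\tau'}=\xi,$$
has a unique solution in $\cS\times\cH$ on $I$, and $\|y\|_\cS+\|z\|_\cH\le c(\|\xi\|_2+\|\varphi\|_\cA)$.
\end{lemma}

\pf On $L^2(\cF_{\tau'};\R^n)$ define $\cT\eta=\sum\int_ID^j\tilde a\,\E_s[\eta]\,dW^j$. This operator is bounded by (\ref{fef}). Let $\hat\eta=\E_\tau\hat\eta+\sum\int_I\psi^jdW^j$. The equation $\eta-\cT\eta=\hat\eta$ says that $\Xi_s=\E_s\eta$ solves
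$$d\Xi=\sum(D^j\tilde a\,\Xi+\psi^j)\,dW^j,\qquad\Xi_\tau=\E_\tau\hat\eta .$$
This equation has a unique continuous solution, and $\|\Xi\|_\cS\le c\|\hat\eta\|_2$ by Lemma \ref{fwd}. Thus $\mathrm{Id}-\cT$ has an inverse of norm at most $c$, and so does its adjoint.

For $\eta=\E_\tau\eta+\sum\int_Iz^jdW^j$, the It\^o isometry gives $\cT^*\eta=\int_I\sum(D^j\tilde a)'z^jds$. With $\eta=y_\tau+\sum\int_Iz^jdW^j$, the BSDE is therefore equivalent to
$$(\mathrm{Id}-\cT^*)\eta=\xi+\int_I\varphi\,ds .$$
This determines $y_\tau$ and $z$, with the stated bound. The bound on $y$ follows from its equation and (\ref{fef}). \eof

\begin{theorem}\label{backthm}
Under the hypotheses of Theorem \ref{main}, the system (\ref{back})--(\ref{beta}) has exactly one solution $(\bar p,\bar k,\bar Y)\in\cS\times\cH\times\cS$.
\end{theorem}

\pf Note that $(D^j\tilde a)'=-(\sum_iU^iD^i)K^{-1}(D^j)'$. After substitution of (\ref{beta}), the generator of $\bar p$ thus becomes
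$$\sum(D^j\tilde a)'\bar k^j+\ell(\bar p,\bar k,\bar Y)+\varphi_0,$$
where $\ell$ is linear and
$$|\ell|\le c|\bar k|+c\chi(1+|U|)(|\bar p|+|\bar Y|),\qquad|\varphi_0|\le c|b|+c(1+|U|)(|\sigma|+\chi).$$
By (\ref{fef}), $\varphi_0\in\cA$.

Work on a slice $[\tau,\tau']$ where $\|\chi\|_*\le\eps$, with given terminal values $\bar p_{\tau'},\bar Y_{\tau'}\in L^2$. Define a map of $\cS\times\cH\times\cS$ into itself in three steps. Evaluate $\ell$ at the old triple and obtain a new $(\bar p,\bar k)$ from Lemma \ref{dual}. Define $\beta$ by (\ref{beta}), using the new $(\bar p,\bar k)$ and the old $\bar Y$. Obtain the new $\bar Y$ from its equation in (\ref{back}), with terminal value $\bar Y_{\tau'}$ at $\tau'$.

Take two triples at distance $\Delta$. By (\ref{fef}), their values of $\ell$ differ by at most $c\eps\Delta$ in $\cA$. The new pairs $(\bar p,\bar k)$ then differ by at most $c\eps\Delta$. Since $|\Gamma|\le c\chi$, the same is true of $\beta$ in $\cH$. Since $V\in\bmo$, it is true of the new $\bar Y$ in $\cS$, by (\ref{fef}) and Doob's inequality. The map is therefore a contraction for small $\eps$. Backward induction over the slices gives existence and uniqueness on $[0,T]$. \eof

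\section{Global Solvability When the State Is One-Dimensional}\label{s5}

We now remove the hypothesis on the Riccati system for a class of scalar problems. No smallness is required, and $h$ is any real number.

\begin{theorem}\label{global}
Let $n=1$, $C=0$, $G>0$, $\mu_1\ge0$ and $D'D\succeq\delta I_l$ for some $\delta>0$, and let $L$ be sliceable. Then (\ref{ric}) has a regular solution on $[0,T]$, with $M$ bounded below by a positive constant. Consequently, for all $x_0,b,\sigma,\mu_2$ there is exactly one equilibrium.
\end{theorem}

\pf Call a regular solution {\it positive} if $M$ is bounded below by a positive constant. Lemma \ref{apriori} below gives $\lambda\ge1$ such that every positive solution on an interval $[\tau,T]$ satisfies
\begin{equation}\label{box}
1/\lambda\le M\le\lambda,\qquad|N|\le\lambda .
\end{equation}
We may assume that $(G,h)$ satisfies these bounds. Slice $\chi$ at the level $\eps(\lambda)$ of Lemma \ref{local}. That lemma extends a positive solution backward across one slice, after which (\ref{box}) holds again. Finitely many steps reach time $0$, and Theorem \ref{main} applies. \eof

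Both lemmas are stated under the hypotheses of Theorem \ref{global}.

\begin{lemma}\label{apriori}
Every positive solution of (\ref{ric}) on $[\tau,T]$ satisfies (\ref{box}), with $\lambda$ depending only on the data.
\end{lemma}

\pf Let $X>0$ be the state on $[\tau,T]$ with $X_\tau=1$, $u=\alpha X$ and $b=\sigma=0$. The proof of Lemma \ref{fwd}, case (b), uses (\ref{ric}) only on the interval concerned, so $X\in\cS$. By Appendix A, $MX$ solves (\ref{adj}) and $NX$ is a martingale. Since $Q\ge0$, with $\bar A=T\|A\|_\infty$ we have
$$M_sX_s\ge Ge^{-\bar A}\,\E_sX_T,\qquad N_sX_s=h\,\E_sX_T .$$
Hence $|N|\le cM$. Here and in the rest of this proof, constants depend only on the data.

We have $\Psi_s=\E_s\exp\int_s^TA\,dt\in[e^{-\bar A},e^{\bar A}]$. Put
\begin{gather*}
\eta=L/\Psi,\qquad\kappa=B+D'\eta,\qquad\gamma=\Psi(N+\mu_1)-M,\\
y=\log(M/\Psi),\qquad z=U/M-\eta .
\end{gather*}
Then $\Gamma=\Psi\kappa$ and $\alpha=K^{-1}(\gamma\kappa-MD'z)$. It\^o's formula gives
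$$dy=-(Q/M+f_1)\,ds+z'dW,\qquad y_T=\log G,$$
where
\begin{equation}\label{f1}
f_1=A+(\kappa+D'z)'\alpha+\eta'z+\tfrac12|z|^2=A+\gamma\,\kappa'K^{-1}\kappa+z'\nu
\end{equation}
and $\nu=D\alpha-MDK^{-1}\kappa+\eta+z/2\in\bmo$.

Suppose that $\mu_1>0$. Since $|N|\le cM$, there is a constant $y_*\le\log G$ such that $\gamma\ge0$ whenever $y\le y_*$. Start from any time at which $y<y_*$, and stop when $y$ next reaches $y_*$, which happens by time $T$. On this interval $y+\int A\,ds$ is a bounded $\mathbb P^\nu$-supermartingale, by (\ref{f1}). Therefore $y\ge y_*-\bar A$.

It follows that $\mu_1/M\le c$, which is also trivially true if $\mu_1=0$. Thus $|\gamma|\le cM$. As $K\succeq\delta MI_l$, we obtain $|\alpha|\le c(\chi+|z|)$ and $|f_1|\le c_2(\chi^2+|z|^2)$. Because $Q\ge0$, the process
$$\exp\Big(-2c_2y_s+2c_2^2\int_\tau^s\chi^2dt\Big)$$
is a local submartingale. It is a true submartingale, as $y$ is bounded and (\ref{exp}) holds for $\chi$. Using (\ref{exp}) again, we get $y\ge-c$. Now $Q/M$ is bounded, so $|Q/M+f_1|\le c_3(\chi^2+|z|^2)$. The same argument for $\exp(2c_3y_s+2c_3^2\int_\tau^s\chi^2dt)$ gives $y\le c$. Together with $|N|\le cM$, this is (\ref{box}). \eof

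\begin{lemma}\label{local}
For each $\lambda\ge1$ there is $\eps(\lambda)>0$ with the following property. Let $\|\chi\|_*\le\eps(\lambda)$ on $I=[\tau,\tau']$, and let $(\hat M,\hat N)$ be $\cF_{\tau'}$-measurable and satisfy (\ref{box}). Then the equations in (\ref{ric}) have a positive solution on $I$ with terminal value $(\hat M,\hat N)$.
\end{lemma}

\pf Take $b=\sigma=\mu_2=0$. Given a constant $X_\tau$ and $u\in\cH$ on $I$, define $X,p,k,\Lambda$ as before, but with $p_{\tau'}=\hat MX_{\tau'}$ and $Y_s=\E_s[\hat NX_{\tau'}]$. Let $\rho$ be a stopping time in $I$. Since $|u|\le c|Du|$, the standard BSDE estimate for the pair $(X,Du)$ gives
\begin{equation}\label{nondeg}
\E_\rho\Big[\sup_{[\rho,\tau']}X^2+\int_\rho^{\tau'}|u|^2ds\Big]\le c_0\,\E_\rho X_{\tau'}^2 .
\end{equation}
It\^o's formula for $pX$ yields
$$p_\rho X_\rho+\E_\rho\int_\rho^{\tau'}u'\Lambda\,ds
=\E_\rho\Big[\hat MX_{\tau'}^2+\int_\rho^{\tau'}\big(QX^2+u'Ru-u'\Gamma\zeta\big)ds\Big].$$
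If $\|\chi\|_*\le\eps$, then by (\ref{fef}) and (\ref{nondeg}) the term containing $\Gamma$ is at most $c\eps\lambda\,\E_\rho X_{\tau'}^2$ in absolute value. Choosing $\eps=\eps(\lambda)$ small, we get
\begin{equation}\label{coer}
p_\rho X_\rho+\E_\rho\int_\rho^{\tau'}u'\Lambda\,ds\ge\frac1{2\lambda}\E_\rho X_{\tau'}^2 .
\end{equation}

For $X_\tau=0$ and $\rho=\tau$, (\ref{nondeg}) and (\ref{coer}) show that the linear part of the continuous affine map $u\mapsto\Lambda$ is coercive on $\cH$. By the Lax--Milgram theorem, there is $u$ with $\Lambda=0$ and $X_\tau=1$. For this control, (\ref{nondeg}) gives $|p_\rho|+|Y_\rho|\le c(\E_\rho X_{\tau'}^2)^{1/2}$. Then (\ref{coer}) gives $\E_\rho X_{\tau'}^2\le cX_\rho^2$. By continuity, throughout $I$,
$$|p|+|Y|\le c|X|,\qquad pX\ge X^2/(2\lambda c_0).$$

Let $\rho_0$ be the first zero of $X$, or $\tau'$ if there is none. On $[\tau,\rho_0)$, the ratios $M=p/X$ and $N=Y/X$ are bounded, and $M\ge1/(2\lambda c_0)$. By Lemma \ref{scalar}(iii) and (i), they solve the equations in (\ref{ric}) there, with $\alpha=u/X\in\bmo$. In particular $\int_\tau^{\rho_0}|\alpha|^2ds<\infty$. The exponential formula for $X$ now gives $X_{\rho_0}>0$. So $X$ has no zero, and $(M,N)$ is a positive solution on all of $I$. \eof

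The hypothesis on $L$ holds in common factor models. Let $\mathcal D$ denote the Malliavin derivative.

\begin{proposition}\label{crit}
Let $n=1$, $C=0$ and $F=\int_0^TA\,ds$. If $F\in\mathbb D^{1,2}$ and $\E_s|\mathcal D_sF|$ is bounded, then $L$ is bounded. If $F$ is an $L^\infty$-limit of bounded random variables $F_m$ with this property, then $L$ is sliceable.
\end{proposition}

\pf The integrand in the martingale representation of $e^F$ is $L_s\exp\int_0^sA\,dt$. In the first case it equals $\E_s[e^F\mathcal D_sF]$, by the Clark--Ocone formula. In the second case it differs from the bounded integrand of $e^{F_m}$ by at most $\|e^F-e^{F_m}\|_\infty$ in $\bmo$. \eof

For example, let $A_s=\phi(S_s)$ with $\phi$ bounded, where $S$ solves a stochastic differential equation with Lipschitz coefficients and a bounded diffusion coefficient. Then $\E_s|\mathcal D_sS_t|$ is bounded. So $L$ is bounded if $\phi$ is Lipschitz, and sliceable if $\phi$ is uniformly continuous.

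\section{Mean--Variance Equilibrium Strategies with a Random Interest Rate}\label{s6}

Consider $l\le d$ stocks. The interest rate $r$, the excess returns $B$ and the volatility $D$ are bounded processes, with $D'D\succeq\delta I_l$. Wealth and cost are
\begin{equation}\label{mv}
\begin{gathered}
dX=(rX+B'u)\,ds+(Du)'dW,\\
J(t,X_t;u)=\tfrac12{\rm Var}_t(X_T)-(\mu_1X_t+\mu_2)\E_tX_T .
\end{gathered}
\end{equation}
Here $A=r$, $C=0$, $Q=0$, $R=0$, $G=h=1$ and $\Psi_s=\E_s\exp\int_s^Tr\,dt$. Theorem \ref{global} has the following consequence, which for deterministic $r$ and $D=I_d$ is \cite[Theorem 5.1]{HJZ2}.

\begin{corollary}\label{mvcor}
If $L$ is sliceable, then (\ref{mv}) has exactly one equilibrium for every $\mu_1\ge0$, $\mu_2\in\R$ and $x_0\in\R$.
\end{corollary}

In the rest of the section the market is complete. By Theorem \ref{char} we may use $Du$ as the control, so we take $D=I_d$ and write $B=\theta$. Sliceability is then not needed for small $\mu_1$. The case $\mu_1=0$, $d=1$ is due to \cite{WW,Wang2}.

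\begin{proposition}\label{small}
For every complete market with bounded $r$ and $\theta$, there is $\bar\mu>0$ such that (\ref{mv}) has exactly one equilibrium whenever $|\mu_1|<\bar\mu$.
\end{proposition}

\pf We must show that the bounded operator $\mathcal L(r,\mu_1):u\mapsto\Lambda$ on $\cH$, defined with $x_0=\mu_2=0$, is invertible. It is norm continuous in $(r,\mu_1)\in L^\infty\times\R$, by (\ref{fef}) and the usual stability estimates. So it suffices to treat $\mu_1=0$.

Put $\eta=L/\Psi$, $\kappa=\theta+\eta$, $q=p/\Psi$, $z=k/\Psi-q\eta$ and $\Delta=Y-q$. Then
$$dq=z'(dW-\eta\,ds),\qquad z=\kappa\Delta+\Lambda/\Psi .$$
Thus $\Delta$ has drift $\eta'(\kappa\Delta+\Lambda/\Psi)$, and $\Delta_T=0$. With $c_4=1+\|\theta\|_\infty^2$ we have $c_4+2\eta'\kappa\ge1+|\eta|^2$. It\^o's formula for $e^{c_4s}\Delta_s^2$ therefore gives $\|\chi\Delta\|_\cH\le c\|\Lambda\|_\cH$. Hence $\|z\|_\cH\le c\|\Lambda\|_\cH$, and by (\ref{fef}), $\|X_T-q_0\|_2\le c\|\Lambda\|_\cH$. The budget identity
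$$\E\big[e^{-\int_0^Tr\,ds}\,\mathcal E(-\theta\cdot W)_T\,X_T\big]=0$$
gives the same bound for $|q_0|$. By (\ref{nondeg}), $\|u\|_\cH\le c\|\Lambda\|_\cH$.

This estimate is uniform over the rates $tr$, $t\in[0,1]$. For $r=0$, $\Lambda$ is the martingale integrand of $X_T$, so $\mathcal L(0,0)$ is onto by replication. The method of continuity shows that $\mathcal L(r,0)$ is invertible. \eof

The next theorem shows that $\bar\mu$ cannot be chosen independently of the market. It also shows that sliceability cannot be dropped from Theorem \ref{main}, Theorem \ref{global} or Corollary \ref{mvcor}.

\begin{theorem}\label{counter}
Let $T=3$, $d=l=1$, $D=1$, $\mu_1>0$ and $\mu_2=0$. There are bounded processes $r$ and $\theta$, with $r\ge0$ if $\mu_1\ge38$, such that:
\begin{itemize}
\item[(i)] for every $x_0$, every square-integrable strategy on $[0,1]$ extends to an equilibrium on $[0,3]$ that satisfies (\ref{def}) at every $t$;
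\item[(ii)] for every $x_0$, the equilibrium values $J(0,x_0;u)$ are unbounded;
\item[(iii)] (\ref{ric}) has a regular solution with $M$ bounded below by a positive constant.
\end{itemize}
\end{theorem}

\pf {\it Step 1: the market.} Put $\vartheta_-=-7\pi/12$ and $\vartheta_+=\pi/12$, so that $\tan\vartheta_\pm=2\mp\sqrt3$. Let $\Theta=0$ on $[0,1]$. After time $1$, let $\Theta$ be $\int_1^s(2-t)^{-1}dW_t$, stopped on leaving $(\vartheta_-,\vartheta_+)$. The exit occurs before time $2$, so $\Theta_2\in\{\vartheta_-,\vartheta_+\}$. The process $e^{\ang\Theta}\cos(\sqrt2(\Theta+\pi/4))$ is a local martingale, and its cosine factor is at least $\cos(\sqrt2\pi/3)>0$. Hence
\begin{equation}\label{moment}
\E\,e^{\ang\Theta_2}<\infty .
\end{equation}

Put $\lambda=\mu_1/150$, $H=\lambda(6+\Theta_2)$ and $w=\lambda\tan\Theta_2$. Since $H^2<40\lambda^2$ and $4/15<2-\sqrt3$,
$$\frac{H^2}{H+\mu_1}<\frac{4\lambda}{15}<w<4\lambda<H .$$
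Thus $\hat N:=\mu_1w/(H-w)>H$. Let $r=\theta=0$ on $[0,2]$. On $(2,3]$, let $r=\log H$, and let $\theta>0$ be determined by
$$H+\mu_1\theta^2\int_0^1H^tdt=\hat N .$$
Both processes take finitely many values, and $H>1$ if $\mu_1\ge38$. We have $\Psi=\lambda(6+\Theta)$ on $[0,2]$ and $\Psi_s=H^{3-s}$ on $[2,3]$. So $L$ is bounded on a right neighbourhood of every $t$. By Theorem \ref{char}, every equilibrium satisfies (\ref{def}) at every $t$.

{\it Step 2: reduction to two martingales.} On $[2,3]$, system (\ref{ric}) is solved by $U=V=0$ and
$$\dot N=-rN-\mu_1\theta^2,\quad N_3=1,\qquad M=\Psi N,\qquad\alpha=\mu_1\theta/N .$$
The choice of $\theta$ gives $N_2=\hat N$. Take any $X_2\in L^2(\cF_2)$. On $[0,2]$ use the strategy whose wealth is $X_s=\E_sX_2$, and on $[2,3]$ use $u=\alpha X$.

On $[2,3]$ we then have $p=MX$, $Y=NX$ and $\Lambda=0$. On $[0,2]$ we have $\Lambda=k-L\zeta$, and $p,\zeta$ are martingales with $\zeta_2=(\hat N+\mu_1)X_2$ and $p_2=H\hat NX_2=w\zeta_2$. Consequently, every pair of square-integrable martingales on $[0,2]$ such that
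\begin{equation}\label{pair}
dp=\lambda\zeta\,d\Theta,\qquad p_2=\lambda\zeta_2\tan\Theta_2
\end{equation}
yields an equilibrium, whose wealth on $[0,2]$ is
\begin{equation}\label{wealth}
X_s=\E_s\big[\zeta_2/(\hat N+\mu_1)\big]=\mu_1^{-1}\,\E_s[\zeta_2-p_2/H].
\end{equation}

{\it Step 3: proof of (i) and (ii).} For $\xi\in L^2(\cF_1)$, put
$$p_s=\lambda\,\E_s[\xi]\,e^{\ang\Theta_s/2}\sin\Theta_s,\qquad\zeta_s=\E_s[\xi]\,e^{\ang\Theta_s/2}\cos\Theta_s .$$
These are local martingales satisfying (\ref{pair}). They belong to $\cS$, by (\ref{moment}) and the independence of $\Theta$ and $\cF_1$. A superscript $0$ will refer to $\xi=1$. By (\ref{wealth}), $X_1=m\xi$, where $\mu_1m=1-\E[p_2^0/H]$. The variable $p_2^0$ has mean zero. It is positive where $H$ takes its larger value and negative elsewhere. Hence $\E[p_2^0/H]<0$, and $m>0$.

Given $x_0$ and a strategy $u$ on $[0,1]$, choose $\xi=(x_0+\int_0^1u\,dW)/m$. This proves (i). Moreover $X_3=\xi X_3^0$, where $X_3^0\ne0$ is independent of $\xi$. As $u$ varies, $\E X_3$ stays fixed while $\E X_3^2$ is unbounded. This proves (ii).

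{\it Step 4: proof of (iii).} By the intermediate value theorem, there is $\varkappa>2+\sqrt3$ with
$${\rm artanh}\frac{2+\sqrt3}\varkappa-{\rm artanh}\frac{2-\sqrt3}\varkappa=\varkappa(\vartheta_+-\vartheta_-).$$
We can therefore choose $\vartheta_0$ so that $\varkappa\tanh(\varkappa(\vartheta_\pm-\vartheta_0))=\cot\vartheta_\pm$. The bounded martingales
$$p=\lambda e^{-\varkappa^2\ang\Theta/2}\cosh(\varkappa(\Theta-\vartheta_0)),\qquad
\zeta=\varkappa e^{-\varkappa^2\ang\Theta/2}\sinh(\varkappa(\Theta-\vartheta_0))$$
satisfy (\ref{pair}), and now $X>0$. On $[0,2]$, the ratios
$$M_s=\frac{p_s}{X_s}=\frac{\E_s[H\hat NX_2]}{\E_sX_2},\qquad N_s=\frac{Y_s}{X_s}=\frac{\E_s[\hat NX_2]}{\E_sX_2}$$
lie between positive constants. By Lemma \ref{scalar}, they extend the solution of Step 2 to a regular solution on $[0,3]$. \eof

\section{Concluding Remarks}\label{s7}

For a scalar state and a regularly solvable Riccati system, randomness of $B,C,D,Q,R$ does not affect uniqueness. Randomness of $A$ can. It is harmless when $L$ is sliceable, but otherwise the equilibrium condition may leave the strategy completely undetermined on a whole period, and the value undetermined as well.

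We do not claim that sliceability is necessary in each individual problem; see Proposition \ref{small}. Outside the class of Theorem \ref{global}, solvability of the Riccati system remains a hypothesis, as it is in \cite[Theorem 4.1]{HJZ2}. We do not know whether conditions (b)--(d) can be removed when $n\ge2$.

\appendix
\section{Derivation of (\ref{back}) and (\ref{beta})}

Let $u=\alpha X+\beta$ and $E^j=U^j+M(C^j+D^j\alpha)$. The product rule and the definitions of $f$ and $g$ give
\begin{align*}
d(MX)={}&\Big[-\Big(A'M+\sum(C^j)'E^j+Q\Big)X+M(B'\beta+b)+\sum U^j(D^j\beta+\sigma^j)\Big]ds\\
&+\sum\big[E^jX+M(D^j\beta+\sigma^j)\big]dW^j,\\
d(NX)={}&\Big[N(B'\beta+b)+\sum V^j(D^j\beta+\sigma^j)\Big]ds\\
&+\sum\big[V^jX+N(C^jX+D^ju+\sigma^j)\big]dW^j .
\end{align*}
By (\ref{fef}), the integrands of $dW$ belong to $\cH$. We have $k^j=\bar k^j+E^jX+M(D^j\beta+\sigma^j)$. Subtracting the first identity from (\ref{adj}) gives the equation for $\bar p$. Since $Y$ is a martingale with $Y_T=N_TX_T$, the second identity gives the equation for $\bar Y$. Finally,
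\begin{align*}
\Lambda={}&\Big[K\alpha+BM+\sum(D^j)'(MC^j+U^j)-\Gamma(N+\mu_1)\Big]X\\
&+K\beta+B\bar p+\sum(D^j)'(\bar k^j+M\sigma^j)-\Gamma(\bar Y+\mu_2).
\end{align*}
The coefficient of $X$ vanishes by the definition of $\alpha$, which yields (\ref{beta}).

\section{The Scalar Riccati System}

\begin{lemma}\label{scalar}
Let $n=1$.
\begin{itemize}
\item[(i)] If the differential equations in (\ref{ric}) hold locally on $[\tau,\rho)$, with $M,N,K^{-1}$ bounded, then $U,V,\alpha\in\bmo$ there.
\item[(ii)] A regular solution on $[0,T]$ satisfies $M\ge0$.
\item[(iii)] Let $b=\sigma=\mu_2=0$. Suppose that on $[\tau,\rho)$ the differential equations in (\ref{state}) and (\ref{adj}) hold, $Y$ is a local martingale, $X>0$ and $\Lambda=0$. Put $M=p/X$ and $N=Y/X$, and suppose that $K$ is invertible. Then $(M,N)$ satisfies the differential equations in (\ref{ric}), with $\alpha=u/X$.
\end{itemize}
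\end{lemma}

\pf (i) We have $|\alpha|\le c(\chi+|U|)$ and $|f|\le c(\chi^2+|U|^2)$. With $m=2c+2$, the drift of the bounded process $e^{mM}$ is at least $me^{mM}(|U|^2-c\chi^2)$. Localizing and taking conditional expectations gives $U\in\bmo$, and hence $\alpha\in\bmo$. The drift of $N^2$ is at least $|V|^2/2-c(1+|\alpha|^2)$, so $V\in\bmo$ as well.

(ii) Write $f=Q+\ell M+U'\nu$, where $\ell=2A+|C|^2+(B+D'C)'\alpha$ and $\nu=2C+D\alpha$ belong to $\bmo$. By the John--Nirenberg inequality, applied under $\mathbb P^\nu$ to a small multiple of $\ell$, the variable $\exp\int_0^T|\ell|\,ds$ is $\mathbb P^\nu$-integrable. Hence $M_s\exp\int_0^s\ell\,dt$ is a $\mathbb P^\nu$-supermartingale. Its terminal value is nonnegative, so $M\ge0$.

(iii) Write $dM=-f\,ds+U'dW$ and $dN=-g\,ds+V'dW$, and set $\alpha=u/X$. Comparing the $dW$ terms of $p=MX$ gives $k=(U+M(C+D\alpha))X$. Comparing the $ds$ terms of $p=MX$ and $Y=NX$ then gives the stated formulas for $f$ and $g$. The equation $\Lambda=0$ gives the formula for $\alpha$. \eof

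\end{document}
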